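# Semi-Private Mechanisms and the Cost of Private Extension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mechanism defined on a subset $H$ of the databases of size $n$ is *semi-private* if it obeys the group privacy constraints that $f$-DP imposes within $H$. We ask when such a mechanism extends to one that is private on all databases. Under pure differential privacy, this is known to be possible at twice the privacy parameter. We show that pure DP is exceptional. For a symmetric nontrivial $f$ with $f(0)=1$, extension at the cost of a bounded factor in group size is always possible if and only if $f$-DP implies pure DP.

We then determine the worst-case cost for the two main relaxations, for countable data domains, arbitrary output spaces and large $n$. Under $\mu$-Gaussian DP with $\mu\ge n^{-1/3}\sqrt{\log n}$, the best parameter of an exact extension is $\Theta(\mu n^{1/3})$. If an error of $1/8$ in total variation is allowed on $H$, and $n^{-1/10}\le\mu\le1$, it is $\mu^{2/3}$ up to a factor $O((\log n)^{1/3})$. Under $(\epsilon,n^{-a})$-DP, with $a\ge3$ fixed and $n^{-1/10}\le\epsilon\le1$, the best $(\epsilon',n^{-2})$-DP extension has $\epsilon'=\Theta(\sqrt{\epsilon\log n})$.

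## 1. Introduction

Differential privacy (DP), due to Dwork et al. (2006), requires a mechanism to behave similarly on any two databases that differ in one record. The $f$-DP framework of Dong, Roth and Su (2022) measures this similarity by a tradeoff function. It contains pure DP, approximate DP and Gaussian DP (GDP) as special cases. In every variant, the requirement covers all databases, including those that the analyst never expects to see.

It is often much easier to design a mechanism on a subset $H$ of the databases. The set may consist of well-concentrated samples, graphs of bounded degree, or tables with given margins. Awan and Vadhan (2023) met the last case in difference-of-proportions testing. They introduced *semi-private* tests, which need only be private on each set of databases with a fixed total, and used them as a benchmark for private tests. They asked what this idea can say about other problems.

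Their treatment contains two descriptions of semi-privacy. They define it by agreement on $H$ with a fully private test, and they analyze it through the pairwise constraints that privacy implies within $H$. For tests, canonical noise distributions show that the two descriptions coincide. In this paper, we study the gap between them for general mechanisms:

*If a mechanism satisfies the constraints of $f$-DP within $H$, how private can a mechanism be that agrees with it on $H$ and is defined everywhere?*

For pure DP, Borgs, Chayes, Smith and Zadik (2018) proved that a factor of two in $\epsilon$ always suffices. To our knowledge, the answer was not known for GDP or approximate DP.

We first show that, among tradeoff functions with $f(0)=1$, a bounded factor suffices only for those that imply pure DP (Theorem 3.4). We then find the cost for GDP and approximate DP. The table gives the best parameter that can be guaranteed over all countable data domains, sets $H$ and mechanisms, for large $n$.

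| Guarantee on $H$ | Error on $H$ | Parameter of the extension | Range |
|---|---|---|---|
| $\mu$-GDP | none | $\Theta(\mu n^{1/3})$ | $\mu\ge n^{-1/3}\sqrt{\log n}$ |
| $\mu$-GDP | $1/8$ | between $c\mu^{2/3}(\log n)^{1/6}$ and $C\mu^{2/3}(\log n)^{1/3}$ | $n^{-1/10}\le\mu\le1$ |
| $(\epsilon,n^{-a})$-DP | none, or $1/8$ | $\epsilon'=\Theta_a(\sqrt{\epsilon\log n})$ at $\delta'=n^{-2}$ | fixed $a\ge3$, $n^{-1/10}\le\epsilon\le1$ |

The second row gives a general design tool. To obtain $1$-GDP everywhere, it is enough to obtain $(c/\sqrt{\log n})$-GDP on the databases where accuracy matters, whatever the dimension of the output. The first row shows that some error on $H$ is essential for this.

**Organization.** Section 2 reviews $f$-DP and canonical noise. Section 3 defines extensions and characterizes when their cost is bounded. Section 4 treats GDP, and Section 5 treats approximate DP. Section 6 lists open questions. Full proofs are in the appendix.

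**Related work.** Lipschitz extensions of statistics were introduced to privacy by Blocki et al. (2013) and Kasiviswanathan et al. (2013). Raskhodnikova and Smith (2016) studied the vector-valued case, where lossless extension can fail. Borgs et al. (2018) extended mechanisms rather than statistics, and Tzamos et al. (2020) applied their theorem to median estimation. D'Oliveira et al. (2021) extended binary-valued $(\epsilon,\delta)$-DP mechanisms. Cho and Awan (2024) developed a related notion of semi-privacy for releases with invariants.

Propose-test-release (Dwork and Lei, 2009) turns local guarantees into approximate DP. Ghazi et al. (2023) combined it with a union bound over sets of deleted records, a device that we also use. Bun et al. (2023) convert between stability notions by drawing more i.i.d. samples. Here the database is fixed and arbitrary.

Our construction borrows from classical extension theory. We work at a scale proportional to the distance from $H$ (Whitney, 1934), and with a pointwise Lipschitz constant (Hajłasz, 1996). Nets appear as obstacles to extension in Johnson and Lindenstrauss (1984). Our lower bounds use a counting recursion from privacy auditing (Steinke et al., 2023; Mahloujifar et al., 2024).

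## 2. Background

Records lie in a countable set $\mathcal X$, and $d$ is the Hamming metric on $\mathcal X^n$, with $n\ge3$. Databases at distance one are *adjacent*. We write $M_x$ for the output law of a mechanism $M$ on input $x$. The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences.

The tradeoff function $T(P,Q)(\alpha)$ is the least type II error among level $\alpha$ tests of $P$ against $Q$. We assume that privacy guarantees $f$ are symmetric and nontrivial.

**Definition 2.1** (Dong et al., 2022). A mechanism $M$ is *$f$-DP* if $T(M_x,M_{x'})\ge f$ for all adjacent $x,x'$.

The choice $G_\mu(\alpha)=\Phi(\Phi^{-1}(1-\alpha)-\mu)$ gives $\mu$-GDP, where $\Phi$ is the standard normal cdf. The choice $f_{\epsilon,\delta}(\alpha)=\max\{0,1-\delta-e^\epsilon\alpha,e^{-\epsilon}(1-\delta-\alpha)\}$ gives $(\epsilon,\delta)$-DP.

Put $\Psi_f(\beta)=f(1-\beta)$. This function is continuous, convex and nondecreasing, with $\Psi_f(\beta)\le\beta$. Let $\Psi_f^t$ be its $t$-fold iterate, and let $f^{(t)}(\alpha)=\Psi_f^t(1-\alpha)$. Then
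$$T(P,Q)\ge f^{(t)}\iff \mathbb E_Q\phi\ge\Psi_f^t(\mathbb E_P\phi)\ \text{ for every test }\phi. \tag{1}$$

We use two results of Dong et al. (2022, Section 2.5 and Proposition 2.12).

- *Group privacy.* The function $f^{(t)}$ is a symmetric tradeoff function, and an $f$-DP mechanism satisfies $T(M_x,M_{x'})\ge f^{(d(x,x'))}$. In particular, $G_\mu^{(t)}=G_{t\mu}$.
- *Duality.* We have $T(P,Q)\ge f$ if and only if $P(E)-\lambda Q(E)\le\sup_\beta\{\beta-\lambda\Psi_f(\beta)\}$ for all events $E$, all $\lambda\ge1$, and both orders of $P,Q$.

Awan and Vadhan (2023, Theorem 3.9 and Lemma 3.6) show that $f$ has a *canonical noise distribution* (CND). This is a continuous symmetric cdf $F$, and adding noise from $F$ to a statistic of sensitivity one is $f$-DP. It satisfies $\Psi_f(F(u))=F(u-1)$ whenever $F(u)<1$. For $\beta=F(u)\in(0,1)$, define
$$L_f(t,\beta)=\log\frac{\beta}{\Psi_f^t(\beta)}=\log\frac{F(u)}{F(u-t)}.$$
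This is the privacy loss that $f$ allows a group of size $t$ on an event of probability $\beta$. By convexity, it is nonincreasing in $\beta$. When $\Psi_f^j(\beta)>0$,
$$L_f(j+k,\beta)=L_f(j,\beta)+L_f(k,\Psi_f^j(\beta))\ge L_f(j,\beta)+L_f(k,\beta). \tag{2}$$

## 3. Semi-private mechanisms and their extensions

**Definition 3.1.** Let $H\subseteq\mathcal X^n$ be nonempty. A mechanism $M$ on $H$ is *$f$-semi-private* if
$$T(M_x,M_{x'})\ge f^{(d(x,x'))}\qquad\text{for all }x,x'\in H.$$
A *$\gamma$-extension* of $M$ is a mechanism $\widetilde M$ on $\mathcal X^n$ such that $\mathrm{TV}(\widetilde M_x,M_x)\le\gamma$ for all $x\in H$. It may use an extra output $\bot$. A $0$-extension is called *exact*.

By group privacy, every restriction of an $f$-DP mechanism is $f$-semi-private.

**Example 3.2** (Restricted sensitivity). Suppose that $S:H\to\mathbb R^k$ satisfies $\|S(x)-S(x')\|_2\le\Delta\,d(x,x')$. Then $S(x)+N(0,(\Delta/\mu)^2I)$ is $G_\mu$-semi-private.

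Tests extend at no cost. The proof is the formula of McShane (1934), applied on the scale $F^{-1}$ of a CND.

**Proposition 3.3.** *Every $f$-semi-private test $\phi:H\to[0,1]$ has an exact $f$-DP extension.*

*Proof.* Set $\widetilde\phi(z)=\sup_{x\in H}\Psi_f^{d(x,z)}(\phi(x))$. By (1), $\widetilde\phi=\phi$ on $H$. For adjacent $z,z'$, we have $\widetilde\phi(z')\ge\Psi_f(\widetilde\phi(z))$. Since $f(f(\alpha))\le\alpha$, this gives $\widetilde\phi(z)\le1-f(\widetilde\phi(z'))$. That inequality characterizes $f$-DP tests (Awan and Vadhan, 2023, Lemma 4.1). ∎

For general outputs, we measure the cost by replacing $f$ with $f^{(K)}$. For GDP, this multiplies $\mu$ by $K$. If $f(0)<1$, then $f^{(K)}\equiv0$ for large $K$, so the qualitative question concerns $f(0)=1$.

**Theorem 3.4.** *Let $f$ be a symmetric nontrivial tradeoff function with $f(0)=1$. The following are equivalent.*

1. *$f\ge f_{\epsilon,0}$ for some finite $\epsilon$.*
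2. *There is a $K$ such that, for all $n$, $\mathcal X$ and $H$, every $f$-semi-private mechanism has an exact $f^{(K)}$-DP extension.*
3. *Statement 2 holds with $1/8$-extensions in place of exact ones.*

*Proof sketch.* Statement 1 implies 2 by Borgs et al. (2018). If 1 fails, take $H$ to be a maximal code whose minimum distance is much larger than $K$, and report one random record with noise. Semi-privacy lets that record use the budget of a whole group. Every database is close to $H$, so an extension must expose single records too.

## 4. Extensions under Gaussian DP

The pure DP construction extends the log-density $x\mapsto\log p_x(y)$ separately for each output $y$. Under GDP, this function need not be Lipschitz. Each pair of databases has its own set of exceptional outputs, and these sets may together cover the output space.

Our main construction gives an exact extension whose privacy degrades slowly with the distance from $H$.

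**Theorem 4.1.** *Every $G_\mu$-semi-private mechanism has an exact extension $Q$ with the following property. If $z,z'$ are adjacent, $t=d(z,H)$ and $u\ge0$, then*
$$Q_z\left\{\left|\log\frac{dQ_z}{dQ_{z'}}\right|>C\mu\left(\sqrt{(t+1)\log n}+\mu(t+1)+u\right)\right\}\le e^{-u^2}.$$

*Proof sketch.* For each set $I$ of records, we compare $x$ with one representative of the databases in $H$ that agree with $x$ outside $I$. There are at most $n^r$ comparisons with $|I|=r$, whatever the size of $\mathcal X$. They define a score measuring how atypical $y$ is for $x$. In each ball around $z$, we maximize the log-density over the databases of low score. Averaging over about $t$ radii gains a factor of $t$, because balls around adjacent databases interlace.

To obtain a uniform guarantee, we fade $Q$ out as the input moves away from $H$.

**Theorem 4.2.** *Let $M$ be $G_\mu$-semi-private.*

1. *$M$ has an exact extension that is $\mu'$-GDP with $\mu'\le C(\mu n^{1/3}+\sqrt{\log n})$.*
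2. *For $0<\gamma\le1/e$, $M$ has a $\gamma$-extension that is $\mu'$-GDP with*
$$\mu'\le C\left(\mu+\mu^{2/3}(\log n)^{1/3}(\log(1/\gamma))^{1/6}\right).$$

*Proof sketch.* Using $Q$ up to distance $\rho$ costs about $\mu\sqrt\rho$, ignoring logarithms. Switching there to a fixed law, with error $\gamma$ on $H$, costs $\sqrt{\log(1/\gamma)}/\rho$. We balance the two. Once $\log(1/\gamma)$ has order $\mu^2n^2$, the error can be absorbed into the tails of $M$.

The powers of $n$, $\mu$ and $\log(1/\gamma)$ in the leading terms cannot be improved.

**Theorem 4.3.** *Let $n\ge C$.*

1. *Let $0\le\gamma<1$ and $\Lambda=\min\{\log(1/\gamma),\mu^2n^2\}$, and suppose that $\Lambda\ge\max\{\mu^2,C\mu^{-4}\}$. For some finite $\mathcal X$, there is a $G_\mu$-semi-private mechanism whose $\mu'$-GDP $\gamma$-extensions all have $\mu'\ge c\mu^{2/3}\Lambda^{1/6}$. In particular, if $\mu\ge Cn^{-1/3}$, exact extension can require $\mu'\ge c\mu n^{1/3}$.*
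2. *Let $n^{-1/10}\le\mu\le1$ and $\mathcal X=\{0,1\}$. There is a $G_\mu$-semi-private mechanism whose $\mu'$-GDP $1/8$-extensions all have $\mu'\ge c\mu^{2/3}(\log n)^{1/6}$.*

*Proof sketch.* On a maximal code of distance $\rho$, a semi-private mechanism can spend about $\mu\sqrt\rho$ on each record. An extension must either pay that amount or lose its accuracy within $\rho$ steps.

Applying part 2 of Theorem 4.2 to Example 3.2 gives a Gaussian mechanism calibrated to restricted sensitivity.

**Corollary 4.4.** *Let $S$ be as in Example 3.2, let $0<\mu'\le1$, and let $0<\gamma\le1/e$. There is a $\mu'$-GDP mechanism on $\mathcal X^n$ whose output on each $x\in H$ is within total variation $\gamma$ of $N(S(x),v^2I)$, where*
$$v=C\Delta\,(\mu')^{-3/2}(\log n)^{1/2}(\log(1/\gamma))^{1/4}.$$

This noise level does not depend on $k$, and no Lipschitz extension of $S$ is needed.

**Remark 4.5.** The proofs of Theorems 4.1 and 4.2 use only that $d$ is a graph metric of the form $d(x,x')=\min\{|I|:x\sim_Ix'\}$, for equivalence relations $\sim_I$ indexed by $I\subseteq\{1,\dots,n\}$. They therefore also apply to node privacy for graphs on $n$ vertices. There, $x\sim_Ix'$ means that the graphs agree after the vertices in $I$ are removed.

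## 5. Extensions under $(\epsilon,\delta)$-DP

When $\delta>0$, canonical noise is bounded. One can then test privately whether the input is close to $H$, and if so run the mechanism on a nearest point of $H$. This standard use of propose-test-release gives the upper bound below. The new part is that it is optimal when $\delta$ is polynomially small.

**Theorem 5.1.** *Fix $a\ge3$, and let $n$ be sufficiently large in terms of $a$. Let $\delta=n^{-a}$ and $n^{-1/10}\le\epsilon\le1$.*

1. *Every $f_{\epsilon,\delta}$-semi-private mechanism has an exact extension that is $(13\sqrt{a\epsilon\log n},\,n\delta)$-DP.*
2. *For $\mathcal X=\{0,1\}$, there is an $f_{\epsilon,\delta}$-semi-private mechanism whose $(\epsilon',n^{-2})$-DP $1/8$-extensions all have $\epsilon'\ge c\sqrt{\epsilon\log(n)/a}$.*

*Proof sketch.* For part 2, apply randomized response to $\sqrt n$ random records, on a maximal code of distance $t$. Except with probability $\delta$, a group of $t$ records contains only $O(a)$ sampled ones. Each can therefore use a budget of order $t\epsilon/a$. An extension must retain this loss unless $t\epsilon'$ is at least of order $\log n$.

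## 6. Discussion

Pairwise constraints describe the restrictions of private tests exactly, and those of pure DP mechanisms up to a factor of two. For GDP and approximate DP, they can be satisfied by mechanisms that are far from any restriction with comparable parameters. A semi-private benchmark can therefore be much too optimistic for releases with many outputs. Theorems 4.2 and 5.1 bound this gap.

Several questions remain. For GDP with constant error, our exponents of $\log n$ are $1/6$ and $1/3$, and we have not closed that gap. We have not determined the cost of exact GDP extension for smaller $\mu$, or the cost for superpolynomially small $\delta$. Our constructions are not computationally efficient. Finally, our hard sets are codes, and sets defined by the margins of a table may admit cheaper extensions.

## Appendix A. Proofs

### A.1. Preliminary lemmas

The first lemma identifies GDP with subgaussian privacy loss, up to constants. Chen et al. (2026) give a sharp conversion of this kind from concentrated DP. We need a version for unnormalized measures.

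**Lemma A.1.**

1. *Suppose that $T(P,Q)\ge G_\kappa$. Then $P$ and $Q$ are equivalent, and for $u\ge0$,*
$$P\{|\log(dP/dQ)|>\kappa(1+\kappa/2+u)\}\le e^{-u^2/2}.$$
2. *Let $a,a'\ge0$ have integrals in $[1/2,2]$. Suppose that*
$$\int a\,1\{a>e^{\kappa(1+\kappa+u)}a'\}\le2e^{-u^2}\qquad\text{for all }u\ge0,$$
*and that the same holds with $a,a'$ exchanged. Then the normalized laws $P,Q$ satisfy $T(P,Q)\ge G_{C\kappa}$.*

*Proof.* The hazard $h(v)=\Phi'(v)/\Phi(-v)$ satisfies $(1+v)/3\le h(v)\le1+v$ for $v\ge0$, and
$$L_{G_\kappa}(1,\Phi(-v))=\int_v^{v+\kappa}h. \tag{3}$$

For part 1, equivalence follows from $G_\kappa(0)=1$. Put $\ell=\kappa(1+\kappa/2+u)$ and $E=\{dP/dQ>e^\ell\}$. If $P(E)\ge\Phi(-u)$, then (1) and (3) give $Q(E)\ge e^{-\ell}P(E)$, a contradiction. Likewise, $E'=\{dQ/dP>e^\ell\}$ has $P(E')\le Q(E')\le\Phi(-u)$. Finally, $2\Phi(-u)\le e^{-u^2/2}$.

For part 2, let $D=(\log(a/a'))_+$, and let $\phi$ be a test with $w=\int\phi a>0$. Jensen's inequality gives
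$$\log\frac{\int\phi a}{\int\phi a'}\le\frac1w\int\phi aD\le\kappa(1+\kappa)+\kappa\int_0^\infty\min\{1,2e^{-u^2}/w\}\,du\le\kappa\left(2+\kappa+\sqrt{\log(2/w)}\right).$$
Taking $\phi=1$, in both orders, bounds the log-ratio of the total masses by $\kappa(4+\kappa)$. Hence, if $\mathbb E_P\phi=\Phi(-v)$ with $v\ge0$, then
$$\log(\mathbb E_P\phi/\mathbb E_Q\phi)\le C\kappa(1+\kappa+v).$$
By (3), there is a constant multiple $\kappa'$ of $\kappa$ such that
$$\Phi^{-1}(\mathbb E_P\phi)\le\Phi^{-1}(\mathbb E_Q\phi)+\kappa'$$
whenever $\mathbb E_P\phi\le1/2$.

Exchanging $P,Q$ and using $1-\phi$ gives the same inequality when $\mathbb E_Q\phi\ge1/2$. In the remaining case, scale $\phi$ down to have $P$-mean $1/2$, and scale $1-\phi$ down to have $Q$-mean $1/2$. This gives $\mathbb E_Q\phi\ge\Phi(-\kappa')$ and $\mathbb E_P\phi\le\Phi(\kappa')$. Thus $T(P,Q)\ge G_{2\kappa'}$. ∎

A *$t$-code* is a maximal subset of $[q]^n$ with pairwise distances at least $t$. By maximality, every database is within distance $t-1$ of it.

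We next consider mechanisms that output either $\bot$ or $b$ distinct indices, together with a guess for the record at each index. Let $N(y,z)$ count the guesses in $y$ that are correct for $z$, with $N(\bot,z)=0$. The following recursion is a variant of that of Mahloujifar et al. (2024).

**Lemma A.2.** *Let such a mechanism $\widetilde M$ be $g$-DP on $[q]^n$. Let $z$ be uniform, $Y\sim\widetilde M_z$, and $P_k=\Pr(N(Y,z)\ge k)$. For $1\le k\le b$,*
$$\frac{(b-k+1)P_{k-1}}{(q-1)n}\ge\Psi_g\left(\frac{kP_k}{n}\right).$$

*Proof.* Choose $i$ uniformly, and obtain $z'$ by replacing $z_i$ with a uniformly chosen different symbol. Let $E$ be the set of outputs $y$ that guess $z_i$ at index $i$ and have $N(y,z)\ge k$. Then $\mathbb E\,\widetilde M_z(E)\ge kP_k/n$.

The database $z'$ is also uniform. Given $z'$, the pair $(i,z_i)$ is uniform over $(q-1)n$ possibilities. An output $y$ lies in $E$ only if $N(y,z')\ge k-1$ and $(i,z_i)$ is one of its at most $b-k+1$ guesses that are wrong for $z'$. So $\mathbb E\,\widetilde M_{z'}(E)$ is at most the left side of the claim. Apply (1) and Jensen's inequality. ∎

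Write $\varsigma(v)=1/(1+e^{-v})$. On a $t$-code in $\{0,1\}^n$, define a mechanism $R^{t,\eta}$ as follows. It selects $b=\lfloor\sqrt n\rfloor$ distinct indices uniformly. It reports them with independent guesses, each correct with probability $\varsigma(\eta)$.

**Lemma A.3.** *Let $n\ge C$, $t\le n^{1/4}$ and $n^{-1/10}\le\eta\le(\log n)/10$.*

1. *Consider two codewords at distance $j$, and let $v\ge0$. Under either of them, except with probability $n^{-v/4}$, the absolute log-likelihood ratio of $R^{t,\eta}$ is at most $\eta(3jn^{-1/4}+\min\{j,v\})$.*
2. *Suppose that $R^{t,\eta}$ has a $g$-DP $1/8$-extension, and that $\pi=\Psi_g^t(1/2)\ge\exp(-n^{1/4})$. Then $L_g(1,\pi/n)\ge\eta/4$.*

*Proof.* Let $J$ be the number of selected indices at which the codewords differ. The absolute log-likelihood ratio is at most $\eta J$, and $J\le j$. For integers $k\ge3jn^{-1/4}$,
$$\Pr(J\ge k)\le\binom jk(b/n)^k\le\left(\frac{ej}{k\sqrt n}\right)^k\le n^{-k/4}.$$
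This proves part 1.

For part 2, put $k_0=\lceil b\varsigma(\eta/2)\rceil$ and $k_1=\lfloor b\varsigma(3\eta/4)\rfloor$. Since $\varsigma'(v)\ge e^{-v}/4$ for $v\ge0$, both $b\varsigma(\eta)-k_1$ and $k_1-k_0$ are at least $cn^{2/5}$.

Given $z$, choose a codeword $x$ within distance $t$. Then $N(Y,z)\ge N(Y,x)-t$. Under $R_x^{t,\eta}$, the count $N(Y,x)$ has mean $b\varsigma(\eta)$ and variance at most $\sqrt n$. By Chebyshev's inequality, $\{N(Y,z)\ge k_1\}$ has probability at least $5/8$ under this law. It therefore has probability at least $1/2$ under $\widetilde M_x$, and at least $\pi$ under $\widetilde M_z$. So $P_{k_1}\ge\pi$.

Suppose that $L_g(1,\pi/n)<\eta/4$. For $k_0<k\le k_1$, we have $kP_k/n\ge\pi/n$ and $k/(b-k+1)\ge e^{\eta/2}$. Lemma A.2 then gives $P_{k-1}\ge e^{\eta/4}P_k$. Hence $P_{k_0}\ge\pi\exp(cn^{3/10})>1$, a contradiction. ∎

### A.2. Proof of Theorem 3.4

Assume statement 1. Semi-privacy gives $M_x(E)\le e^{\epsilon d(x,x')}M_{x'}(E)$ on $H$. The theorem of Borgs et al. (2018) states that such a mechanism has an exact $(2\epsilon,0)$-DP extension.

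For $\alpha>0$, the CND recurrence shows that $f^{(K)}(\alpha)\to0$ as $K\to\infty$. So for large $K$, the convex function $f^{(K)}$ is at most $f_{2\epsilon,0}$ at the three vertices of the latter, and hence everywhere. This proves statement 2, which implies statement 3.

Now suppose that statement 1 fails. Since $f$ is symmetric and $f(0)=1$, we have $\Psi_f>0$ on $(0,1]$, so $L_f$ is finite. Moreover, $L_f(1,\beta)\to\infty$ as $\beta\downarrow0$. Otherwise $f(\alpha)\ge e^{-\epsilon}(1-\alpha)$ for some $\epsilon$, and symmetry would give $f\ge f_{\epsilon,0}$.

Fix $K$. Nontriviality gives $\epsilon_0=L_f(1,1/2)>0$. Choose $t\ge4K+2$ such that $je^{-\epsilon_0\lfloor j/2\rfloor}\le1$ for all $j\ge t$. Put $\ell=L_f(2K+1,1/n)$, which tends to infinity with $n$. For $t\le j\le n$, we have $\Psi_f^{\lfloor j/2\rfloor}(j/(2n))\le1/n$. So (2) gives
$$L_f(j,j/(2n))\ge\ell. \tag{4}$$

Let $H$ be a $t$-code in $[q]^n$ with $q=\lceil e^\ell\rceil$. With probability $1/2$, the mechanism $M$ outputs $\bot$. Otherwise it selects a uniform index $i$ and guesses its record, giving weight $e^\ell$ to $x_i$ and weight $1$ to each other symbol. This guess is correct with probability at least $1/2$.

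For codewords at distance $j$, the output laws agree outside a set of probability $\beta=j/(2n)$. On that set their ratio lies in $[e^{-\ell},e^\ell]$. By (4), for $\lambda\ge1$,
$$M_x(E)-\lambda M_{x'}(E)\le\beta(1-\lambda e^{-\ell})_+\le(\beta-\lambda\Psi_f^j(\beta))_+.$$
By duality, $M$ is $f$-semi-private.

Suppose that $\widetilde M$ is an $f^{(K)}$-DP $1/8$-extension and that $n\ge4t$. Given $z$, take $x\in H$ within distance $t$. A guess that is correct for $z$ has probability at least $(1-t/n)/4\ge3/16$ under $M_x$. Under $\widetilde M_z$, it therefore has probability at least $\pi=\Psi_f^{Kt}(1/16)$. This number is positive and does not depend on $n$.

For large $n$, Lemma A.2 with $b=k=1$ gives
$$L_f(K,\pi/n)\ge\log(\pi(q-1))\ge\ell-\log(2/\pi).$$
For large $n$ we also have $\Psi_f(1/n)\le\pi/n$, so (2) gives $\ell\ge2L_f(K,\pi/n)$. Hence $\ell\le2\log(2/\pi)$, which contradicts $\ell\to\infty$. Thus statement 3 fails. ∎

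### A.3. Proof of Theorem 4.1

Fix $x_*\in H$ and put $\nu=M_{x_*}$. Each $M_x$ has a positive finite density $p_x$ with respect to $\nu$. Write $\ell(x)=\log p_x(y)$, suppressing $y$. Everything below is measurable in $y$, because $H$ is countable. For $r\ge1$, put
$$s_r=\sqrt{r\log n}+\mu r.$$
Then $s_r\ge1$, and $s_{kr}\le ks_r$ for $k\ge1$.

**Step 1: scores.** For each $I\subseteq[n]$, agreement outside $I$ is an equivalence relation on $H$. Choose a representative of each class, and write $x^I$ for the representative of $x$. Let $\sigma(x)$ be the least number in $\{1,2,4,\dots\}$ such that
$$|\ell(x)-\ell(x^I)|\le\mu|I|(\sigma(x)+4s_{|I|})\qquad\text{for all nonempty }I.$$
If $x,x'$ differ exactly on $I$, then $x^I=(x')^I$. Therefore
$$|\ell(x)-\ell(x')|\le\mu r(\sigma(x)+\sigma(x')+8s_r)\qquad\text{whenever }d(x,x')\le r. \tag{5}$$

For $v\ge1$, apply Lemma A.1(1) to each pair $x,x^I$, with $\kappa=\mu|I|$ and $u=v+3\sqrt{|I|\log n}$. A union bound gives
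$$M_x\{\sigma(x)>2v\}\le\sum_{r\ge1}n^re^{-v^2/2}n^{-4r}\le e^{-v^2/2}. \tag{6}$$

**Step 2: the construction.** Write $t(z)=d(z,H)$ and $B(z,r)=\{x\in H:d(x,z)\le r\}$. Let $\lambda_r$ be the least power of two that is at least $s_{r+1}$. For integers $r\ge t(z)$, define
$$\theta(z,r)=\max\Big\{\lambda_r,\min_{x\in B(z,r)}\sigma(x)\Big\},\qquad V(z,r)=\sup\{\ell(x):x\in B(z,r),\ \sigma(x)\le\theta(z,r)\}.$$
The supremum is finite by (5). Set
$$U(z)=\frac1{t(z)+1}\sum_{r=2t(z)}^{3t(z)}V(z,r),\qquad q_z=e^{U(z)}.$$
For $z\in H$, we have $q_z=p_z$.

**Step 3: pointwise estimates.** Let $z,z'$ be adjacent and not both in $H$. Label them so that $t=t(z)\le t'=t(z')$. Choose $x\in H$ with $d(x,z)=t$, and put $s=s_{t+1}$ and $W=\sigma(x)+s$. We claim that
$$|U(z)-\ell(x)|,\ |U(z')-\ell(x)|\le C\mu(t+1)W,\qquad|U(z)-U(z')|\le C\mu W. \tag{7}$$

All balls used here lie in $B(z,3t+4)$, and all the numbers $\lambda_r$ used lie in $[s,8s)$. By (5), for each $\theta\ge s$,
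$$\text{the oscillation of }\ell\text{ on }B(z,3t+4)\cap\{\sigma\le\theta\}\text{ is at most }C\mu(t+1)\theta. \tag{8}$$
Since $2t'\ge t+1$, every ball in either average contains $x$. So all thresholds are at most $8W$. By (8), every term in either average is within $C\mu(t+1)W$ of $\ell(x)$. This gives the first part of (7).

For the second part, split the common range $2t'\le r\le3t$ into at most three intervals on which $\lambda_r$ is constant. Fix one interval, with value $\lambda$. For $t\le j\le3t+1$, put
$$\theta_j=\max\{\lambda,\min_{B(z,j)}\sigma\},\qquad w_j=\sup\{\ell(x''):x''\in B(z,j),\ \sigma(x'')\le\theta_j\}.$$
The $\theta_j$ are nonincreasing powers of two in $[s,8W]$. Both $B(z,r)$ and $B(z',r)$ contain $B(z,r-1)$ and are contained in $B(z,r+1)$. Fix a value $\theta$, and consider the indices $r$ in the interval with $\theta_{r-1}=\theta$.

- If $\theta_{r+1}=\theta$, then $\theta(z,r)=\theta(z',r)=\theta$. So both $V(z,r)$ and $V(z',r)$ lie in $[w_{r-1},w_{r+1}]$. These indices are consecutive, and the sum of $w_{r+1}-w_{r-1}$ over them telescopes. It is at most twice the oscillation in (8).
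- At most two indices have $\theta_{r+1}<\theta$. For these, both thresholds are at most $\theta$, so (8) bounds $|V(z,r)-V(z',r)|$ directly.

Summing the geometric series in $\theta$, and then over the intervals, gives
$$\sum_{r=2t'}^{3t}|V(z,r)-V(z',r)|\le C\mu(t+1)W.$$
Subtract $\ell(x)$ from every term in the two averages. At most five terms are unpaired, and the numbers of terms differ by at most one. Each term has absolute value at most $C\mu(t+1)W$. Dividing by $t+1$ proves (7).

**Step 4: normalization.** Put $Z_z=\int q_z\,d\nu$. Since $\mu(t+1)\le s$, the estimate (7) gives $e^{-CsW}p_x\le q_z\le e^{CsW}p_x$. By (6),
$$\mathbb E_{M_x}e^{\sigma(x)^2/16}\le C,\qquad\mathbb E_{M_x}W\le Cs.$$
Jensen's inequality gives $Z_z\ge e^{-Cs^2}$. Completing the square gives $\int q_ze^{\sigma(x)^2/32}d\nu\le e^{Cs^2}$.

Thus $Q_z=q_z/Z_z$ is a probability density, and $\mathbb E_{Q_z}e^{\sigma(x)^2/32}\le e^{Cs^2}$. It follows that
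$$Q_z\{W>C(s+u)\}\le e^{-u^2},\qquad\mathbb E_{Q_z}W\le Cs.$$
The same bounds hold for $z'$. By Jensen's inequality and (7),
$$\log(Z_{z'}/Z_z)=\log\mathbb E_{Q_z}e^{U(z')-U(z)}\ge-C\mu s,$$
and likewise with $z,z'$ exchanged. Hence $|\log(Q_z/Q_{z'})|\le C\mu W$, which proves the stated bound for this pair in both orders.

Every point outside $H$ belongs to such a pair, so $Q$ is defined everywhere. Adjacent pairs within $H$ are covered by Lemma A.1(1). ∎

### A.4. Proof of Theorem 4.2

In both parts, we choose $\kappa\ge\mu$ and $\rho>0$ such that
$$\mu s_{t+1}\le5\kappa\big(1+\kappa+\kappa(t-\rho)_+\big)\qquad\text{for all }t\ge0. \tag{9}$$
Define the weights
$$A_z=e^{-\kappa^2(t(z)-\rho)_+^2},\qquad B_z=e^{-\kappa^2(\rho-t(z))_+^2}.$$
Call a family $(a_z)$ of subprobability densities *regular* if, for all adjacent $z,z'$ and all $u\ge0$,
$$\int a_z\,1\{a_z>e^{C\kappa(1+\kappa+u)}a_{z'}\}\le e^{-u^2}. \tag{10}$$

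Suppose that $(a_z)$ and $(b_z)$ are regular, and that $m_z=\max\{a_z,b_z\}$ always has mass at least $1/2$. For any $\lambda>0$,
$$m_z1\{m_z>\lambda m_{z'}\}\le a_z1\{a_z>\lambda a_{z'}\}+b_z1\{b_z>\lambda b_{z'}\}.$$
So Lemma A.1(2) shows that normalizing $m_z$ gives a $C\kappa$-GDP mechanism.

The family $(A_zQ_z)$ is regular. To see this, put $\tau=\kappa(t(z)-\rho)_+$. If $u\le\tau$, then (10) holds because the total mass is $e^{-\tau^2}$. If $u>\tau$, then $\log(A_z/A_{z'})\le2\kappa u+\kappa^2$, and (10) follows from Theorem 4.1 and (9). The same argument, with $\tau=\kappa(\rho-t(z))_+$, shows that $(B_zR_z)$ is regular whenever $(R_z)$ is regular.

**Part 1.** Increasing $\mu$ preserves semi-privacy, so we may assume $\mu\ge n^{-1/3}\sqrt{\log n}$. Put $\rho=n^{2/3}$ and $\kappa=K_0\mu n^{1/3}$, with $K_0\ge1$ an absolute constant chosen below. Since $\log n\le\mu^2\rho$, we have $s_{t+1}\le\mu(\rho+2t+2)$. This gives (9), and it gives $s_{t+1}\le C\mu n$ for $t\le n$. Note also that $\mu n\ge1$.

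Take $z,z',x$ as in Step 3. The laws $\nu$ and $M_x$ have tradeoff at least $G_{\mu n}$. By Lemma A.1(1), $|\ell(x)|\le C\mu n(\mu n+u)$ outside a set of $\nu$-measure $e^{-u^2}/2$. On the remaining set, a change of measure and (6) bound the $\nu$-measure of $\{\sigma(x)>w\}$ by $\exp(C\mu n(\mu n+u)-w^2/8)$, for $w\ge2$.

Take $w$ to be a large constant multiple of $\mu n+u$, and use (7). Outside a set of $\nu$-measure $e^{-u^2}$, we obtain
$$|\log q_z|,\ |\log q_{z'}|\le C_1\mu n(\mu n+u),\qquad|\log(q_z/q_{z'})|\le C_1\mu(\mu n+u). \tag{11}$$
For points and adjacent pairs in $H$, the same bounds follow directly from Lemma A.1(1). The constant $C_1$ does not depend on $K_0$.

Choose $K_0^2\ge2C_1$, and define
$$R_z=\min\{1,e^{\kappa^2\rho^2}q_z\}.$$
Since $\kappa\rho=K_0\mu n$, taking $u=\mu n$ in (11) gives $\nu\{R_z<1\}\le e^{-\mu^2n^2}$. In particular, $R_z$ has mass in $[1/2,1]$.

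The family $(R_z)$ is regular. For $u\le\mu n$, the event in (10) is contained in $\{R_{z'}<1\}$, and $R_z\le1$. For $u>\mu n$, use (11) together with $|\log(R_z/R_{z'})|\le|\log(q_z/q_{z'})|$.

Set $m_z=\max\{A_zQ_z,B_zR_z\}$. One of $A_z,B_z$ equals one, so $m_z$ has mass at least $1/2$. Its normalization is therefore $C\kappa$-GDP. For $x\in H$, we have $A_x=1$ and $B_xR_x\le q_x=p_x$. Hence $m_x=p_x$, and the extension is exact.

**Part 2.** Put
$$\Lambda=\log(1/\gamma),\qquad\kappa=\mu+(\mu^2\log n)^{1/3}\Lambda^{1/6},\qquad\rho=\sqrt\Lambda/\kappa.$$
Then $1/\rho\le\kappa$ and $\mu^2\rho\log n\le\kappa^2$. Consequently,
$$\mu\sqrt{(t+1)\log n}\le\kappa\sqrt{(t+1)/\rho}\le\kappa\big(1+\kappa+\kappa(t-\rho)_+\big),\qquad\mu^2(t+1)\le\kappa^2\big(2+(t-\rho)_+\big).$$
These inequalities give (9).

Add a unit atom at $\bot$ to $\nu$, and let $R_z$ be its indicator. This constant family is regular. So the normalization of $\max\{A_zQ_z,B_zR_z\}$ is $C\kappa$-GDP. For $x\in H$, its total variation distance from $M_x$ is at most $B_x=\gamma$. ∎

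### A.5. Proof of Theorem 4.3

**Part 1.** Put $\rho=\lceil(\sqrt\Lambda/\mu)^{2/3}\rceil$. Since $\mu^2\le\Lambda\le\mu^2n^2$, we have $\rho\le2(\sqrt\Lambda/\mu)^{2/3}$ and $\rho-1\le n^{2/3}\le n/4$.

Let $\mu_0=c_0\mu$, with $c_0$ a small absolute constant, and let $q=\lfloor\exp(\mu_0^2\rho/8)\rfloor$. The hypothesis makes both $\Lambda$ and $\mu^2\rho$ at least $C^{1/3}$. In particular, we may assume $q\ge16$.

On a $\rho$-code in $[q]^n$, define a mechanism with outputs in $[q]^n$ by
$$p_x(y)=Z^{-1}\exp\left(-\mu_0^2\left[\rho\,d(x,y)+(d(x,y)-n/8)_+^2\right]\right).$$
The constant $Z\ge1$ does not depend on $x$. The variable $D=\mu_0(d(x,Y)-n/8)_+$ satisfies
$$M_x\{D>u\}\le q^ne^{-\mu_0^2\rho n/8-u^2}\le e^{-u^2}. \tag{12}$$
If $x'$ is a codeword at distance $j\ge\rho$, then $\log(p_x/p_{x'})\le2\mu_0j(\mu_0j+D)$. For small $c_0$, Lemma A.1(2) shows that $M$ is $G_\mu$-semi-private.

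Let $\widetilde M$ be a $\mu'$-GDP $\gamma$-extension, and let $E_x=\{y\in[q]^n:d(x,y)\le n/4\}$. By (12), and because $\Lambda$ is large,
$$\widetilde M_x(E_x^c)\le\gamma+e^{-\mu_0^2n^2/64}\le\Phi(-c_1\sqrt\Lambda)$$
for an absolute constant $c_1>0$. If $\mu'>c_1\sqrt\Lambda/\rho$, the claimed bound holds.

Otherwise, take any $z$ and a nearest codeword $x$. Group privacy gives $\widetilde M_z(E_x)\ge1/2$. On $E_x$, the output agrees with $z$ in at least $n/2$ places. So for uniform $z$ and $i$, and $Y\sim\widetilde M_z$, we have $\Pr(Y_i=z_i)\ge1/4$.

If record $i$ is resampled uniformly before the mechanism is run, the probability of guessing the original $z_i$ is at most $1/q$. By (1) and Jensen's inequality,
$$\mu'\ge\Phi^{-1}(1/4)-\Phi^{-1}(1/q)\ge c\sqrt{\log q}\ge c\mu\sqrt\rho\ge c\mu^{2/3}\Lambda^{1/6}.$$

**Part 2.** Put
$$m=\mu^{2/3}(\log n)^{1/6},\qquad t=\lceil(m/\mu)^2\rceil,\qquad\eta=c_0\mu\sqrt{t\log n}.$$
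Then $tm\le2\sqrt{\log n}$, and $\eta$ has order $m\sqrt{\log n}=(\mu\log n)^{2/3}$. So the hypotheses of Lemma A.3 hold for large $n$.

Apply part 1 of that lemma with $v=4u^2/\log n$, and use $\min\{j,v\}\le\sqrt{jv}$. At distance $j\ge t$, the absolute log-likelihood ratio is at most $3c_0\mu j(1+u)$, except with probability $e^{-u^2}$. For small $c_0$, Lemma A.1(2) shows that $R^{t,\eta}$ is $G_\mu$-semi-private.

Consider a $\mu'$-GDP $1/8$-extension. We may assume $\mu'\le m$. Then $\pi=\Phi(-t\mu')\ge\Phi(-2\sqrt{\log n})$, so $\pi\ge\exp(-n^{1/4})$ and $\pi/n\ge\Phi(-C\sqrt{\log n})$. Lemma A.3(2) and (3) give
$$\eta/4\le L_{G_{\mu'}}(1,\pi/n)\le C\mu'\sqrt{\log n}.$$
Hence $\mu'\ge cm$. ∎

### A.6. Proof of Theorem 5.1

For $f=f_{\epsilon,\delta}$, we have $\Psi_f(\beta)\ge e^{-\epsilon}(\beta-\delta)_+$, with equality when $\beta\le1/2$. In particular,
$$\Psi_f^j(\beta)\ge e^{-j\epsilon}\beta-j\delta. \tag{13}$$

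**Part 1.** Put $\epsilon_1=\sqrt{\epsilon\log(1/\delta)}$ and
$$r=\lceil\log(1/\delta)/\epsilon_1\rceil+1\le3\sqrt{\log(1/\delta)/\epsilon}.$$
By the recurrence, a CND $F$ for $f_{\epsilon_1,\delta}$ has $F(-r)=0$ and $F(r)=1$.

For each $z$, fix a nearest point $x_z\in H$. With probability $F(r-d(z,H))$, release a draw from $M_{x_z}$. Otherwise release $\bot$. This is an exact extension, and the decision to release is $(\epsilon_1,\delta)$-DP.

For adjacent $z,z'$, either both outputs are always $\bot$, or $d(x_z,x_{z'})\le4r$. In the second case, (13) shows that $M_{x_z}$ and $M_{x_{z'}}$ satisfy the inequalities of $(4r\epsilon,4re^{4r\epsilon}\delta)$-DP. By basic composition, the extension is
$$\big(\epsilon_1+4r\epsilon,\ (1+4re^{4r\epsilon})\delta\big)\text{-DP}.$$
Here $4r\epsilon\le12\epsilon_1\le12\sqrt{a\log n}$ and $r\le3n^{1/20}\sqrt{a\log n}$. The claim follows for large $n$.

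**Part 2.** We first check that $f_{j\epsilon/2,\delta}\ge f^{(j)}$ for $f=f_{\epsilon,\delta}$. By convexity, and since $f^{(j)}\le f$, it suffices to check this at the fixed point $\alpha_j=(1-\delta)/(1+e^{j\epsilon/2})$ of the left side.

Let $\alpha_*=(1-\delta)/(1+e^\epsilon)$ and $k=\lfloor(j-1)/2\rfloor$. Then $e^{-k\epsilon}\alpha_*\le\alpha_j$. For $\alpha\le\alpha_*$, we have $\Psi_f(1-\alpha)\le1-e^\epsilon\alpha$ and $\Psi_f(\alpha)\le e^{-\epsilon}\alpha$. Also $\Psi_f(1-\alpha_*)=\alpha_*$. Therefore
$$f^{(j)}(\alpha_j)\le\Psi_f^{2k+1}(1-e^{-k\epsilon}\alpha_*)\le\Psi_f^k(\alpha_*)\le e^{-k\epsilon}\alpha_*\le\alpha_j.$$

Now put
$$m=\sqrt{\epsilon\log(n)/a},\qquad t=\lfloor\log(n)/(2m)\rfloor,\qquad\eta=t\epsilon/(16a).$$
For large $n$, we have $m/64\le\eta\le m/32$, and the hypotheses of Lemma A.3 hold.

Apply part 1 of that lemma with $v=4a$. At distance $j\ge t$, except with probability $\delta$, the absolute log-likelihood ratio is at most
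$$\eta(3jn^{-1/4}+4a)\le j\epsilon/2.$$
So the tradeoff function is at least $f_{j\epsilon/2,\delta}$, and $R^{t,\eta}$ is $f_{\epsilon,\delta}$-semi-private.

Consider a $g$-DP $1/8$-extension with $g=f_{\epsilon',n^{-2}}$. We may assume $\epsilon'\le m$. By (13) applied to $g$,
$$\pi=\Psi_g^t(1/2)\ge\tfrac12n^{-1/2}-tn^{-2}\ge\tfrac14n^{-1/2}.$$
Lemma A.3(2) gives
$$\eta/4\le L_g(1,\pi/n)\le\epsilon'-\log\left(1-\frac1{n\pi}\right)\le\epsilon'+8n^{-1/2}.$$
Since $m\ge n^{-1/20}/\sqrt a$, we conclude that $\epsilon'\ge cm$ for large $n$. ∎
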